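# Partially Isomorphic Generalization of Strings and Word Equations with Disjointness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-to-one analogy is an isomorphism between a part of a base domain and a part of a target domain. When the objects are strings and the target is only partly known, there are infinitely many candidate analogies, and each must satisfy infinitely many disequations. This paper shows that their existence can nevertheless be decided. From a tuple of ground strings we compute, in polynomial time, a generalization with constraints whose instances are exactly the isomorphic copies of the tuple. Then we prove our main theorem, an extension of Makanin's theorem. Over a finite alphabet, it is decidable whether word equations have a solution $\sigma$ satisfying finitely many conditions $\sigma(K)\cap\sigma(L)=\emptyset$, where $K$ and $L$ are regular languages over the letters *and the variables*. Hence reasoning by one-to-one analogies from a finite ground base program to a nonrecursive target program is decidable. If conditions $\sigma(K)\cap\sigma(L)\neq\emptyset$ are also allowed, solvability becomes undecidable.

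## 1 Introduction

Analogical reasoning transfers a rule from a base domain to a target domain along a correspondence between their objects [6]. The expensive part is the search for the correspondence. Hirowatari and Arikawa [8] proposed to avoid it by generalizing the base rule as far as its structure permits, and then using deduction. They justified their generalization of first-order atoms by analogies, and asked for a declarative definition and a completeness result.

We carry out this program for strings, the objects of elementary formal systems [1], on which analogical reasoning has also been studied [15]. We require analogies to be one-to-one, as are the partial identities of [6]. Strings present a difficulty which terms do not. Subalgebras of a term algebra are free, whereas strings overlap, and a few of them may satisfy arbitrarily long relations. An analogy must preserve all relations of the base and create no new one. If some target strings are unknown, the first requirement is a system of word equations. The second is an infinite system of disequations.

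We express the second requirement by *separations*. A separation consists of two regular sets $K$ and $L$ of patterns, and demands that no pattern in $K$ take the same value as a pattern in $L$. We prove the following results.

1. The isomorphic copies of a tuple of ground strings are exactly the solutions of a system of equations and separations, computable in polynomial time (Theorem 1).
2. Solvability of finite systems of equations and separations over a finite alphabet is decidable (Theorem 2). We claim no elementary time bound.
3. Derivability by a one-to-one analogy is decidable for finite ground base programs and finite nonrecursive target programs (Theorem 3).

Theorem 2 is the main result. It allows one to add to arbitrary word equations such conditions as "$x_1,\ldots,x_n$ form a uniquely decipherable code" and "$y$ is not in the semigroup generated by $x_1,\ldots,x_n$".

Many extensions of word equations have been studied. Makanin [13] proved solvability decidable, and Schulz [19] added regular constraints. Various further extensions are undecidable [3], including length constraints according to a recent preprint [20]. Havlena, Hečko, Holík and Lengál [7] decided a non-factor constraint together with regular constraints and chain-free equations. A non-factor constraint is a separation in which no variable occurs under a star. We allow arbitrary equations, and variables under stars on both sides. Isomorphism of two *given* finitely generated word semigroups is known to be decidable; see Choffrut, Harju and Karhumäki [2]. In our problem the generators on one side are unknown.

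Our proofs use several earlier ideas. Theorem 1 uses the classical graph of overhangs from the theory of codes. Classes of positions, and the counting of factors at cuts, come from [10, 17]. Marker words in non-flat regular languages are used in [7]. The procedure follows Jeż's recompression method [9], with Lazard elimination [12] as its compression step. The main additional work is to keep the automata of the separations bounded, and to decide the nonlinear arithmetic which their loops produce.

Section 2 defines analogical reasoning on strings, and Section 3 introduces separations. Section 4 constructs the generalization. Section 5 reduces solvability to the search for solutions of a special kind, and Section 6 describes the elimination of one letter. Section 7 gives the decision procedure and its limits.

## 2 Analogical Reasoning

Let $\Delta$ and $\Sigma$ be finite alphabets for the base and the target. A *pattern* is a word of letters and variables. The arguments of an atom are nonempty patterns, and a *program* is a finite set of definite clauses. A *substitution* maps variables to nonempty words, and is extended to a morphism fixing the letters. A ground atom *follows from* a program if it has a proof tree made of ground instances of its clauses.

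**Definition 1** *A pairing is a finite set $\varphi\subseteq\Delta^+\times\Sigma^+$. Its closure under componentwise concatenation is denoted by $\varphi^+$. We call $\varphi$ a partial isomorphism if $\varphi^+$ is a one-to-one function on its domain.*

The function $\varphi^+$ is applied to ground atoms and clauses argument by argument.

**Definition 2** *Let $P_1$ be a ground base program and $P_2$ a target program. A ground atom $\beta$ is derived by analogy if there are a partial isomorphism $\varphi$ and rules $C_1,\ldots,C_r$ of $P_1$ such that:*

(a) *the body of each $C_i$ follows from $P_1$, and $\varphi^+(C_i)$ is defined;*

(b) *the body of $\varphi^+(C_i)$ follows from $P_2$ and the heads of $\varphi^+(C_1),\ldots,\varphi^+(C_{i-1})$;*

(c) *$\beta$ follows from $P_2$ and the heads of all the $\varphi^+(C_i)$.*

**Example 1** For every $k\geq 0$, a partial isomorphism maps $p(ab,a,ba)$ to $p(ab,(ab)^ka,ba)$. It is induced by the automorphism of the free group which fixes $ab$ and sends $a$ to $(ab)^ka$. For $k\geq1$ the image is not an instance of $p(xy,x,yx)$. Conversely, the instance $p(aa,a,aa)$ is not an isomorphic copy. Thus this natural generalization is neither complete nor sound.

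## 3 Equations and separations

Let $X$ be a finite set of variables. Regular languages are given by finite automata without $\varepsilon$-edges.

**Definition 3** *A system is a finite set of equations $U=V$ between patterns and of separations $K\perp L$, where $K,L\subseteq(\Sigma\cup X)^*$ are regular. A substitution $\sigma:X\to\Sigma^+$ is a solution if $\sigma(U)=\sigma(V)$ for each equation and $\sigma(K)\cap\sigma(L)=\emptyset$ for each separation.*

Empty values can be admitted by trying every set of variables to be erased.

**Example 2** The following conditions are expressed by separations.

| Condition | Separations |
|---|---|
| $x_1,\ldots,x_n$ are distinct and form a code | $x_iX^*\perp x_jX^*$ for $i\ne j$, where $X=\{x_1,\ldots,x_n\}$ |
| $y$ is not generated by $x_1,\ldots,x_n$ | $y\perp\{x_1,\ldots,x_n\}^+$ |
| two generated semigroups are disjoint | $\{x_1,\ldots,x_n\}^+\perp\{y_1,\ldots,y_k\}^+$ |
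| $x$ is primitive | $xx\perp\Sigma^+x\Sigma^+$ |
| $x$ belongs to a regular set $R$ | $x\perp\Sigma^*\setminus R$ |

The system $xy=yx,\ x^+\perp y^+$ has no solution. However, the equation and any finite number of the disequations $x^i\neq y^j$ are satisfied by $x=a^n$, $y=a^{n+1}$ for large $n$. Hence testing finite subsystems does not decide solvability.

We use the following known facts.

- A word of length at least $d+d'-1$ with periods $d$ and $d'$ has period $\gcd(d,d')$ [4].
- Presburger-definable subsets of $\mathbb N^d$, and the sets of letter-count vectors of regular languages, are effectively finite unions of linear sets $e_0+\mathbb Ne_1+\cdots+\mathbb Ne_s$ [5, 16].
- The existential theory of $(\mathbb N,0,1,+,\mid)$ is decidable [11].

## 4 Partially Isomorphic Generalization

We define the generalization declaratively.

**Definition 4** *A partially isomorphic generalization of $(u_1,\ldots,u_n)\in(\Delta^+)^n$ is a system over $X=\{x_1,\ldots,x_n\}$ whose solutions are exactly the substitutions $\sigma$ for which $\{\langle u_i,\sigma(x_i)\rangle\mid 1\le i\le n\}$ is a partial isomorphism.*

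**Theorem 1** *A partially isomorphic generalization of any tuple of nonempty ground strings can be computed in polynomial time.*

Proof. Put $\eta(x_i)=u_i$. We must express that, for all $U,V\in X^*$,
$$\sigma(U)=\sigma(V)\iff\eta(U)=\eta(V).\tag{1}$$

The *$\eta$-delay* of a pair $(U,V)$ is $\eta(U)^{-1}\eta(V)$ in the free group, and the $\sigma$-delay is defined likewise. The *extension* of $(U,V)$ by $x$ is $(Ux,V)$ if $|\eta(U)|\le|\eta(V)|$, and $(U,Vx)$ otherwise.

Form a graph whose nodes are $1$, $s$ and $s^{-1}$ for the nonempty suffixes $s$ of the $u_i$. An edge labelled $x$ leads from $\delta\in\{1,s\}$ to $\eta(x)^{-1}\delta$, and from $\delta=s^{-1}$ to $\delta\eta(x)$, provided the result is a node. A walk from $1$ builds a pair by successive extensions of $(\varepsilon,\varepsilon)$, and ends at its $\eta$-delay. The pairs with $\eta(U)=\eta(V)$ are exactly those built by closed walks.

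Keep only the nodes on closed walks through $1$. For each such $\delta$, let a shortest walk from $1$ to $\delta$ build $(U_\delta,V_\delta)$, and let a shortest walk back append $(U'_\delta,V'_\delta)$. For each kept $\delta$ the system contains:

(a) the equation $U_\delta U'_\delta=V_\delta V'_\delta$;

(b) for the extension $(U,V)$ of $(U_\delta,V_\delta)$ by each $x$, the equation $UU'_\gamma=VV'_\gamma$ if $x$ leads to a kept node $\gamma$, and the separation $UX^*\perp VX^*$ otherwise;

(c) the separation $U_\delta\perp V_\delta X^*$ if $\delta=s$, and $U_\delta X^*\perp V_\delta$ if $\delta=s^{-1}$.

This takes polynomial time. The substitution $\eta$ satisfies the system, and so does every $\sigma$ with property (1).

Conversely, let $\sigma$ be a solution. By the equations and induction, a pair built by a walk from $1$ to $\delta$ through kept nodes has the same $\sigma$-delay as $(U_\delta,V_\delta)$. Taking $\delta=1$ gives the implication from right to left in (1).

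Now suppose $\sigma(U)=\sigma(V)$. Build $(U,V)$ by extensions for as long as possible within the kept nodes. If we stop at $\delta$ with remainders $U''$ and $V''$, then $\sigma(U_\delta U'')=\sigma(V_\delta V'')$. By the separations in (b), the remainder on the side to be extended is empty. By (c), $\delta=1$. Then both remainders are empty, and $\eta(U)=\eta(V)$. □

The equations alone express that $\varphi^+$ is a function, which is the weaker notion of analogy used in [8].

## 5 Anchored Solutions

Fix a system with $m\geq1$ variables. By adding equations $x=x$, we assume that every variable occurs in an equation. Let $N$ be the total length of the equations.

Let $\sigma$ solve the equations, possibly over a larger alphabet. A *cell* is a position of some $\sigma(x)$, or an occurrence of a constant in an equation. For an equation $U=V$, each position of $\sigma(U)=\sigma(V)$ originates from one cell on each side, and we say that these two cells are *linked*. A *class* is a connected component of cells. All its cells carry the same letter.

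A position of $\sigma(U)$ is *marked* if it is the last position of the image of a symbol of $U$ or $V$. There are at most $N$ marked positions. A class is *marked* if it contains the origins of a marked position.

**Definition 5** *A class is anchored if it contains an occurrence of a constant. A solution is anchored if all its classes are anchored.*

Anchored classes are marked. Every letter of an anchored solution occurs in the equations.

**Lemma 1** *Every solution can be written as $\theta\pi$, where $\pi:X\to(\Sigma\cup Z)^+$ solves the equations, $|Z|\le N$, and $\theta:Z\to\Sigma^+$. Moreover, the cells of $\pi$ carrying any one $z\in Z$ form a single marked class, and all other classes of $\pi$ are anchored.*

Proof. Give each unanchored class a new letter, and let $\theta$ restore the old letter. Suppose that the class of a new letter $z$ is unmarked. Then each of its cells has a successor in the same variable. Let $T$ be the set of these successors.

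If a position $t$ carries $z$, then $t$ and $t+1$ lie in a single variable on each side. Hence links between $z$-cells give links between their successors, and cells of $T$ are linked only to cells of $T$. Thus $T$ is an unanchored class. Its letter $y$ differs from $z$, since the leftmost $z$-cell of a variable is not in $T$.

Delete $y$ from $\pi$, and replace $\theta(z)$ by $\theta(z)\theta(y)$. The other classes are unchanged. Repeating this, we make every class marked, and then $|Z|\le N$. □

For any assignment $\theta'$ of nonempty words to $Z$, the substitution $\theta'\pi$ solves the equations. Cells at the same offset in the occurrences of $\theta'(z)$ arising from $z$ belong to one class.

**Lemma 2** *At most $N\lambda$ words of length $\lambda$ are factors of some $\theta'\pi(x)$ but of no $\theta'(z)$.*

Proof. An occurrence of such a word contains a $\Sigma$-letter of $\pi$ or the last cell of some $\theta'(z)$. Thus it contains a cell of a marked class. Follow a chain of links from this cell to a marked position. At each link the word occurs in some $\sigma(U)$, where $\sigma=\theta'\pi$. If it covers no marked position there, it lies inside a single variable on the other side, and we continue. Hence the word has an occurrence covering a marked position. □

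A word is *$(k,p)$-simple* if it is a product of at most $k$ powers of words of length at most $p$.

**Lemma 3** *A number $B$ with the following property can be computed from the system. If $\sigma=\theta\pi$ is a solution as in Lemma 1, then there is a solution $\theta'\pi$ in which every $\theta'(z)$ is $(B,B)$-simple.*

Proof. We replace the middle of each complicated $\theta(z)$ by a marker which can overlap long values only in the intended way.

*Parameters.* Let $A$ be the disjoint union of the automata of the separations, with $n_0$ states and $n_1$ edges. For $b\ge1$ put
$$\kappa=2^{(n_0+bn_1)^2},\qquad k=2\kappa+13,\qquad g=7\lambda,\qquad p=2m(g+1),$$
where $\lambda\geq b$ is the least multiple of $(2\kappa)!$ such that
$$2^{\lambda/(2\kappa)}>\lambda\bigl(N+N\lambda+2Nk(p+\lambda)\bigr).\tag{2}$$
It exists because the right side is quadratic in $\lambda$.

Iterating $b\mapsto3p+g$ from $b=1$ gives $m+1$ disjoint intervals $(b,3p+g]$. One of them contains no length $|\sigma(x)|$, and we fix its parameters. Call $x$ *short* if $|\sigma(x)|\le b$, and *long* otherwise.

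*Rich words.* In $A$, delete the edges of long variables, and replace each edge of a short variable by a path spelling its value. Write $w\equiv w'$ if $w$ and $w'$ connect the same pairs of states of the resulting automaton. This is a congruence with at most $\kappa$ classes. Call $M$ *rich* if its class contains a set $u\{y_0,y_1\}^*u'$ with
$$|u|,|u'|\le\kappa,\qquad y_0\ne y_1,\qquad |y_0|=|y_1|\le2\kappa.$$

A word $M$ which is not rich is $(2\kappa,\kappa)$-simple. To see this, run $M$ in the deterministic automaton whose states are the congruence classes. Suppose that the run meets a strongly connected component in which some state has two outgoing edges inside the component. That state has loops $c_0,c_1$ of length at most $\kappa$ with different first letters. Then $y_0=c_0c_1$ and $y_1=c_1c_0$ show that $M$ is rich. Otherwise the run passes through at most $\kappa$ components, each a cycle or a single state, and each contributes at most two powers.

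*Windows.* Let $\mathcal B$ be the set of factors of length $3p$ of the first or last $3p+g$ letters of the long values. Then $|\mathcal B|\le p$. A *window* is a word of length $3p$ which is not in $\mathcal B$ and does not have period $\lambda$.

A word containing no window is $(4,p)$-simple. Indeed, suppose that a factor of length $2p$, at distance at least $p$ from both ends, has no period at most $p$. The $p+1$ factors of length $3p$ around it are then distinct, and none has period $\lambda$. So one of them is a window. Thus all such factors of length $2p$ have a period at most $p$. By [4], consecutive ones have the same least period. After removing $p$ letters at each end, the word is therefore shorter than $2p$ or has a period at most $p$.

Consider the windows of $\theta(z)$ at distance at least $g$ from both ends. Call $z$ *active* if
$$\theta(z)=P_zM_zS_z,$$
where $P_z$ ends with the first such window $s_z$, $S_z$ begins with the last one $s'_z$, and $M_z$ is rich. The prefix ending with the first window and the suffix beginning with the last are $(6,p)$-simple. If $z$ is not active, then there is no such window, or the first and last overlap, or the word between them is not rich. In each case $\theta(z)$ is $(k,p)$-simple.

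*Markers.* Replace $M_z$ by a new letter $\$$ for each active $z$. Let $\mathcal F$ be the set of factors of length $\lambda$ without $\$$ in the resulting values of the variables. A $(k,p)$-simple word has at most $k(p+\lambda)$ factors of length $\lambda$. By Lemma 2,
$$|\mathcal F|\le N\lambda+2Nk(p+\lambda).$$

For each active $z$, take $u,y_0,y_1,u'$ for $M_z$. At least $2^{\lambda/(2\kappa)}$ words of $\{y_0,y_1\}^*$ have length $\lambda$. By (2), we can choose such words $\mu_z$ so that none is a cyclic shift of another one or of a word in $\mathcal F$. Put
$$G_z=u\mu_z^5u',\qquad\theta'(z)=P_zG_zS_z.$$
Then $G_z\equiv M_z$ and $|G_z|\le g$. Put $\theta'(z)=\theta(z)$ for the other $z$, and let $\sigma'=\theta'\pi$.

Every $\theta'(z)$ is $(k,p)$-simple. We take for $B$ the maximum of $k$ and $p$ over the $m+1$ intervals. Short values are unchanged, because $|\theta(z)|>b$ for active $z$. The first and last $3p+g$ letters of each long value are also unchanged. It remains to verify the separations.

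*Occurrences of markers.* Call $s_zG_zs'_z$ a *block* with *core* $G_z$. The occurrences of blocks in $\sigma'(x)$ which arise from letters $z$ of $\pi(x)$ are *intended*. A block is also regarded as intended in itself. We claim:

(∗) *Let $Y$ be a value $\sigma'(x)$ or a block, occurring in some word. Any block of that word whose core lies inside $Y$ is intended in $Y$.*

Consider the factor $\mu_z^5$ of the core. Suppose that it overlaps the fifth power of every intended core in fewer than $\lambda$ letters. Then it meets intended cores only at its two ends, in fewer than $\lambda+\kappa\le2\lambda$ letters at each. Its middle puts a cyclic shift of $\mu_z$ in $\mathcal F$, a contradiction.

Hence it overlaps some intended $\mu_{z'}^5$ in at least $\lambda$ letters. Then $z=z'$, and the two powers lie in the same maximal factor of period $\lambda$. Since windows do not have period $\lambda$, this maximal factor begins at a fixed offset inside the block of $z$. The two block occurrences therefore coincide, proving (∗).

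Distinct occurrences of blocks in a word have disjoint cores. For if two cores meet, one lies inside the other block, since $3p\ge g$, and (∗) applies.

Also, an end letter of a long value $\sigma'(x)$ cannot lie in a core, since the adjacent window would belong to $\mathcal B$. Thus a core meeting a long value lies inside it, and is intended by (∗).

*Separations.* Suppose that $w'\in\sigma'(K)\cap\sigma'(L)$. Obtain $w$ by replacing the core $G_z$ of every block in $w'$ by $M_z$. Take an accepting path for $K$ whose label has value $w'$, and split it at the edges of long variables. The replacement turns each long value $\sigma'(x)$ into $\sigma(x)$. It turns each intervening word into a congruent word, which can be read between the same states using letters and short variables. Hence $w\in\sigma(K)$. In the same way $w\in\sigma(L)$, a contradiction. □

**Proposition 1** *From a system one can compute finitely many extensions by new variables and equations such that, if the system is solvable, one of the extensions has an anchored solution.*

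Proof. Take $\theta'\pi$ from Lemma 3. Write $\theta'(z)=w_1^{e_1}\cdots w_r^{e_r}$ with $r,|w_i|\le B$ and all factors nonempty. Choose $x$ such that $z$ occurs in $\pi(x)$, and add, with new variables,
$$x=y'y_1\cdots y_ry'',\qquad y_iw_i=w_iy_i\quad(1\le i\le r).$$
Let $y_i$ take the value $w_i^{e_i}$. Let $y'$ and $y''$ be the context of the chosen occurrence, omitting them if empty.

The commutation equation anchors every cell of $y_i$. Hence one occurrence of $\theta'(z)$, and so every occurrence arising from $z$, is anchored. Doing this for each $z$ anchors all cells. Since $|Z|\le N$, there are finitely many extensions of this form. □

## 6 Elimination of a Letter

A word violating a separation may have factors which occur nowhere in the solution. We record their effect by jumps between pairs of states.

**Definition 6** *A configuration $C=(\Gamma,X,E,A,J)$ consists of an alphabet $\Gamma$, variables $X$, equations $E$, a directed graph $A$ with state set $Q$ and edge labels in $\Gamma\cup X$, and a set $J\subseteq Q^2\times Q^2$ of jumps, all finite. The graph has two distinguished states $\mathit{in}$ and $\mathit{out}$ without incident edges.*

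*For a substitution $\sigma:X\to\Gamma^+$, a move from $(p_1,p_2)$ to $(q_1,q_2)$ is a pair of nonempty paths from $p_i$ to $q_i$ whose labels have the same value. A collision is an alternating sequence of jumps and moves from $(\mathit{in},\mathit{in})$ to $(\mathit{out},\mathit{out})$, beginning and ending with a jump. We say that $\sigma$ solves $C$ if it solves $E$ and has no collision.*

Every system gives a configuration with the same solutions. Take the disjoint union of its automata. For each $K\perp L$, add jumps from $(\mathit{in},\mathit{in})$ to the pairs of initial states of $K$ and $L$, and from their pairs of final states to $(\mathit{out},\mathit{out})$. Add a direct jump if $\varepsilon\in K\cap L$.

Fix $a\in\Gamma$. A *piece* is a word $ba^n$ with $b\in\Gamma\setminus\{a\}$ and $n\geq0$. Every word is uniquely a power of $a$ followed by pieces. An *elimination* of $a$ is specified by:

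- a subset $X'\subseteq X$;
- for each $x$, a word $l_x\in a^*$ and a word $r_x$ which is a piece or is empty;
- a finite set $\Gamma'$ of pieces, regarded as new letters.

Put $\tau(x)=l_xxr_x$ for $x\in X'$. For the other variables put $\tau(x)=l_xr_x$, which must be nonempty. Let $h$ expand new letters into pieces and fix variables. We require:

(E1) If $x\in X'$ and $r_x=\varepsilon$, every edge leaving the target of an $x$-edge has a label in $\Gamma\setminus\{a\}$.

(E2) For each equation $U=V$ there are $k\ge0$ and patterns $U',V'$ over $\Gamma'\cup X'$ with $\tau(U)=a^kh(U')$ and $\tau(V)=a^kh(V')$.

Obtain $\hat A$ by replacing each $x$-edge with a path of edges labelled $l_x$, $x$, $r_x$. Empty labels are omitted, and so is $x$ when $x\notin X'$. An *$a$-edge* is an edge with label in $a^+$. By (E1), no variable edge of $\hat A$ is followed by an $a$-edge. A *constant move* is a pair of paths of $\hat A$ with the same label in $\Gamma^+$.

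The *result* $C'=(\Gamma',X',E',A',J')$ is defined as follows.

- $E'$ consists of the equations $U'=V'$.
- $A'$ has the states and variable edges of $\hat A$. It has a $c$-edge from $p$ to $q$ if $\hat A$ has a path from $p$ to $q$ labelled $h(c)$.
- $J'$ joins the ends of each nonempty sequence of $J$-jumps and constant moves in which no two jumps are adjacent, unless the sequence starts with a move whose first letter is $a$.

**Lemma 4** *Let $\sigma':X'\to\Gamma'^+$, and let $\sigma(x)$ be $\tau(x)$ with $x$ replaced by $h(\sigma'(x))$. Then $\sigma$ solves $C$ if and only if $\sigma'$ solves $C'$. If $\sigma$ is an anchored solution, so is $\sigma'$.*

Proof. We have $\sigma(U)=a^kh(\sigma'(U'))$, and likewise for $V$. Since $h$ is injective on $\Gamma'^*$, the equations correspond. Also, collisions of $\sigma$ correspond to collisions of $h\sigma'$ in $(\hat A,J)$.

Given a collision of $\sigma'$, expand its edges and jumps, and merge adjacent moves. No two $J$-jumps become adjacent. The sequence begins and ends with jumps, as $\mathit{in}$ and $\mathit{out}$ have no edges. Thus it is a collision of $h\sigma'$.

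Conversely, take a collision of $h\sigma'$. Divide the word of each move into its initial power of $a$ and its pieces. The value of a variable edge consists of whole pieces, since no $a$-edge follows it. No boundary between these parts lies inside a constant edge.

Call a piece *covered* if it lies in the value of a variable edge on either path. Covered pieces belong to $\Gamma'$. Both paths are at states at the two ends of every uncovered part. Hence each maximal run of covered pieces within a move is a move of $\sigma'$ in $A'$. What lies before, between or after these runs is a nonempty sequence of jumps and constant moves without adjacent jumps. It does not start with $a$, because an initial power of $a$ follows a jump. Thus it gives a jump of $J'$, and we obtain a collision of $\sigma'$.

Finally, the positions of $\sigma'(U')$ correspond to the positions of $\sigma(U)$ not carrying $a$. Given a cell of $\sigma'$, follow a chain of links of $\sigma$ from the first letter of its piece to a constant. Stop when the chain first leaves the words $h(\sigma'(x))$. This gives a chain of links of $\sigma'$ ending at a constant of $E'$. □

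**Definition 7** *We write $C\Rightarrow C''$ if some elimination has a result $C'$ which, up to renaming letters, has the same alphabet, variables and equations as $C''$, and some map from the states of $C'$ to those of $C''$ preserves $\mathit{in}$, $\mathit{out}$, labelled edges and jumps.*

Such a map preserves collisions. Hence, if $C\Rightarrow C''$ and $C''$ is solvable, so is $C$.

The exponents in an elimination are unbounded, and a path may use an edge any number of times. To decide $\Rightarrow$ we therefore need an arithmetic lemma. A *form* is an affine function with coefficients in $\mathbb N$. For a finite set $G$ of forms, $\langle G\rangle$ denotes the additive monoid generated by their values.

**Lemma 5** *It is decidable whether some $e\in\mathbb N^d$ satisfies a given Presburger formula and finitely many conditions*
$$(f+\langle G\rangle)\cap(f'+\langle G'\rangle)=\emptyset,\tag{3}$$
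*where $f,f'$ are forms and $G,G'$ are finite sets of forms in $e$.*

Proof. We use induction on the number of conditions (3). With none, the problem belongs to Presburger arithmetic.

Split into cases according to which generators vanish, and discard those generators. Decompose each case into linear sets and parametrize them. We may thus assume that the unknown $t$ ranges over all of $\mathbb N^s$, and that every generator is a form positive everywhere.

Call a condition *two-sided* if $G$ and $G'$ are both nonempty. Then $\langle G\rangle-\langle G'\rangle$ is a subgroup of $\mathbb Z$, and (3) says
$$\gcd(G\cup G')\nmid f'-f.$$
Otherwise we may assume $G'=\emptyset$, and (3) says $f'-f\notin\langle G\rangle$.

A condition without generators is a Presburger formula. So is a condition with a constant generator $c$. In the two-sided case it depends only on residues modulo $c$. In the one-sided case, $\langle G\rangle$ is the union of the sets $\sum_gk_gg+c\mathbb N$ with $0\le k_g<c$. If such a condition is present, we apply the induction hypothesis.

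Otherwise all generators are nonconstant. The following requirements are necessary.

(i) The two-sided conditions have a common solution $t_0$.

(ii) No one-sided condition admits an identity of affine functions $f'-f=\sum_gk_gg$ with $k_g\in\mathbb N$.

A two-sided condition says that some number divides all its generators but not $f'-f$. Hence (i) is decidable by [11]. Requirement (ii) is decidable by Presburger arithmetic.

We show that they are sufficient. Let $M$ be the product of the greatest common divisors at $t_0$. Put $t=t_0+Mv$ with $v\in\{n,\ldots,2n\}^s$ and $n\ge1$. The two-sided conditions remain true. Every generator is at least $n$, and $|f'-f|\le cn$ for a constant $c$ independent of $n$. Thus a one-sided condition can fail only through one of the finitely many equations $f'-f=\sum_gk_gg$ with $k_g\le c$. By (ii), each holds for at most $(n+1)^{s-1}$ of the $(n+1)^s$ vectors $v$. For large $n$, some $v$ avoids them all. □

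**Proposition 2** *The relation $\Rightarrow$ is decidable.*

Proof. Given $C$ and $C''$, try all choices of $a$, of $X'$, of the empty words among the $l_x$ and $r_x$, and of the first letters of the pieces involved. These determine $\hat A$ apart from the exponents of $a$, and (E1) can be checked. Try also all maps of states.

Regard the exponents as unknowns. Condition (E2), the required nonemptiness, and the distinctness of the new letters form a Presburger formula.

Every constant move splits into *elementary* moves, whose label is a piece or lies in $a^+$. Thus $A'$ and $J'$ depend, computably and monotonically, on the truth of finitely many statements. Each asserts that a given $c$-edge exists, or that an elementary move with given ends and first letter exists.

Try every set of these statements such that the chosen map preserves edges and jumps when all the other statements are taken as true. It remains to make the statements in the set false.

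Each statement compares the exponent sums along a regular set of paths either with one exponent or with the sums along another regular set of paths. By [16], these sums make up a finite union of sets $f+\langle G\rangle$. Its negation is therefore a conjunction of conditions (3), and Lemma 5 applies. □

## 7 Decision Procedure

The *size* of a configuration is the total number of its letters, variables, states and equations, plus the length of its equations. Up to renaming, there are finitely many configurations of each size.

To *prepare* a configuration, we add to its graph, for each side of each equation, a path on new states spelling that side. This does not change the solutions.

**Proposition 3** *There is a computable function $F$ with the following property. Let $C$ be a prepared configuration of size $n$ with $m\geq1$ variables and an anchored solution. Then a sequence of $\Rightarrow$-steps, through configurations of size at most $F(n)$, leads from $C$ to a configuration with fewer variables and an anchored solution.*

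Proof. We choose eliminations according to the current solution $\sigma$, and stop when a variable disappears.

*Strategy.* Give the initial letters weight $1$. The weight of a word is the sum of the weights of its letters, and a new letter has the weight of its piece. We work in phases $K=0,1,\ldots$. During phase $K$ all letters have weight at least $2^K$. A letter is *light* if its weight is less than $2^{K+1}$, and the phase ends when no light letter remains.

We say that $x$ *pops* in a step if $r_x\neq\varepsilon$. It is *exposed* if it has never popped, or if its last popped piece has weight less than $2^{K+1}$.

If the value of an exposed variable ends with a light letter, let $a$ be that letter. Otherwise let $a$ be any light letter. Let $l_x$ be the longest prefix of $\sigma(x)$ in $a^*$. Let $r_x$ be the last piece of $\sigma(x)$ if $x$ is exposed and there is one, and let $r_x=\varepsilon$ otherwise. The variables with a nonempty remainder form $X'$. The pieces of these remainders and of the patterns $\tau(U),\tau(V)$ form $\Gamma'$. We verify (E1) and (E2) below.

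Each step reduces the number of light letters, because $ba^i$ is not light for $i\geq1$. If there is an exposed variable, the choice of $a$ makes one of them disappear or pop a piece of weight at least $2^{K+1}$. Hence *each variable pops at most $m$ times in a phase*. The weight of $\sigma(x)$ never increases, and is at least $2^K$ in phase $K$. So a variable eventually disappears.

*Merging states.* Until then, the variable edges persist and only their ends change. Let $\nu$ be their number. The states of the initial configuration are *old*. A state created as the source of a variable edge is an *entry*. The states created as targets of a variable edge $e$ form the *tail* of $e$.

Let $D$ be the set of tail states which are not targets of variable edges and have no edge to a tail state. After each elimination except the last, we first merge into one state all entries which are no longer sources of variable edges. Then we merge states of $D$ in the same tail which have the same labelled predecessors and successors. Edges and jumps are replaced by their images.

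*Invariants.* The following hold at each stage.

(I1) An entry occurs in the source of no jump, and no letter edge leaves it.

(I2) Only letter edges leave tail states. A letter edge entering a tail starts in that tail.

(I3) If $x$ has popped, each edge leaving the target of an $x$-edge weighs at least as much as the last popped piece.

(I4) Let $w_1,w_2,\ldots$ be the weights of the pieces popped by $x$. A path inside a tail, starting at an unmerged state created by the $i$-th pop, has weight at most $w_1+\cdots+w_i$.

(I5) Each side of an equation labels a path which visits no old state twice.

They hold initially. Suppose that they hold before a step. For an unexposed variable, (I2) and (I3) give (E1), because $a$ is light. Exposed variables in $X'$ pop, so (E1) does not concern them. By (I5), $\tau(U)$ labels a path of $\hat A$, so no variable in it is followed by $a$. Hence $\tau(U)=a^kh(U')$, where $a^k$ is the initial power of $a$ in $\sigma(U)=\sigma(V)$. This gives (E2).

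Only variable edges and $a$-edges leave entries in $\hat A$, so (I1) persists. Each new letter edge stands for a constant path of $\hat A$ of the same weight. Such a path cannot enter a tail from outside, and from a newly created tail state it starts with $r_x$. This proves (I2)–(I4), and shows that states of $D$ stay in $D$. The path for $U'$ visits a subsequence of the states of the path for $\tau(U)$, which proves (I5). Merging preserves the invariants, since it identifies no old states and no merged state has an edge to a tail.

*Merging creates no collision.* By (I1), the merged entry has no outgoing edge or jump, so it occurs in no collision. No edge joins two states of $D$. Hence an edge incident to a merged state of $D$ exists for every representative of that state.

Given a collision after merging, choose a preimage of each jump. Both paths of each intervening move are nonempty, so they lift to paths between the chosen representatives. This gives a collision before merging. By Lemma 4, we therefore retain an anchored solution at every step.

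*Size.* In phase $K$, consider an unmerged tail state created by the $i$-th pop of $x$. Suppose that the next pop took place in phase $k$. A piece followed by a pop in phase $j$ weighs less than $2^{j+1}$, since $x$ was then exposed. There are at most $m$ such pieces for each $j$. Thus
$$w_1+\cdots+w_i<m2^{k+2}.$$
If $k\le K-m-2$, this is less than $2^K$, and so less than the weight of every letter. By (I4), the state belongs to $D$.

Hence each tail has at most $m(m+2)+1$ states outside $D$. The total number of states outside $D$ is at most
$$R=n+1+\nu\bigl(m(m+2)+2\bigr).$$

Consider a stretch of letter edges on the path of an equation side. It may start in a tail, which is acyclic by (I4). It meets at most one state of $D$. After leaving the tail it visits only distinct old states, and possibly an entry at its end. So it has at most $R+1$ edges. The number of variable occurrences does not grow. Hence the total length of the equations is at most $H=2n(R+2)$.

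Since the solution is anchored, every letter of the new alphabet occurs in the equations. Thus there are at most $H$ letters. After merging, $D$ has at most $\nu4^{HR}$ states. Since $m\le n$ and $\nu\le n^3$, all these bounds are computable from $n$.

The last elimination adds at most $2\nu$ states and at most doubles the length of the equations. Its letters again occur in the equations. This defines $F$. □

The procedure is shown in Figure 1.

```
Algorithm: SOLVE
  input: a configuration C
  output: true or false
begin
  if C has no variables then
    return whether its equations hold and it has no collision;
  prepare C, and let n be its size;
  for each C' reachable from C by ⇒ within size F(n) do
    if C' has fewer variables than C and SOLVE(C') then
      return true;
  return false
end.
```

Figure 1: The procedure for configurations.

**Theorem 2** *It is decidable whether a finite system of word equations and separations over a finite alphabet has a solution.*

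Proof. Without variables, moves are found in the product of the graph with itself, so the first test of SOLVE is effective. The loop is finite, and is effective by Proposition 2. The number of variables decreases in each recursive call. Hence SOLVE terminates.

If it returns true, its input is solvable, by Lemma 4 and the remark after Definition 7. If its input has an anchored solution, it returns true, by Proposition 3 and induction on the number of variables.

Run SOLVE on the configurations of the extensions given by Proposition 1. A solution of an extension restricts to a solution of the system. Thus some run returns true exactly when the system is solvable. □

Now we return to analogical reasoning. A program is *nonrecursive* if the dependency graph of its predicate symbols is acyclic.

**Theorem 3** *Given a ground base program $P_1$, a nonrecursive target program $P_2$ and an atom $\gamma$, it is decidable whether some ground instance of $\gamma$ is derived by analogy. Both $P_2$ and $\gamma$ may contain variables.*

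Proof. In Definition 2 no rule needs to be repeated. Try every sequence of distinct rules whose bodies follow from the finite ground program $P_1$. Let $u_1,\ldots,u_n$ be their arguments, and replace each $u_i$ by a variable $x_i$.

The restriction of a partial isomorphism to the semigroup generated by the $u_i$ is again a partial isomorphism. Hence Theorem 1 describes exactly the admissible values of the $x_i$.

Since $P_2$ is nonrecursive, the proof trees required in (b) and (c) have finitely many shapes. After renaming the variables of different clause occurrences apart, each choice of shapes gives finitely many word equations. Add these to the generalization, and apply Theorem 2. □

Finally, we show that two natural extensions are undecidable.

**Proposition 4** *Over the alphabet $\{a\}$, solvability of systems becomes undecidable if we also allow finitely many conditions of either one of the following kinds:*

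(a) *$\sigma(K)\cap\sigma(L)\neq\emptyset$, for regular sets $K,L$ of patterns;*

(b) *$\{\langle\sigma(s_i),\sigma(t_i)\rangle\mid 1\le i\le n\}$ is a partial isomorphism, for nonempty patterns $s_i,t_i$.*

Proof. Represent a positive integer by a word of that length. Equations express $1$ and addition. By the undecidability of Hilbert's tenth problem [14], it suffices to express multiplication.

For (a), we use the classical device of the least common multiple of consecutive numbers [18]. Put $n=|x|$. The conditions $y\in x^+$ and $y\in(xa)^+$ say that $|y|$ is a positive multiple of $n(n+1)$. Among these multiples, only $n(n+1)$ is not of the form $in+j(n+1)$ with $i,j\ge1$. Thus adding $y\perp x^+(xa)^+$ expresses $|y|=n(n+1)$. Multiplication follows from
$$(n+k)(n+k+1)=n(n+1)+k(k+1)+2nk.$$

For (b), the pairing $\{\langle a,x\rangle,\langle y,z\rangle\}$ is a partial isomorphism exactly when $|z|=|x||y|$. □

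## 8 Conclusion

A ground rule over strings has a generalization, computable in polynomial time, which is sound and complete for one-to-one analogies. Its constraints are word equations and separations, and we have shown that solvability of arbitrary finite systems of such constraints is decidable. Thus, for a ground base and a nonrecursive target, the infinite search for an analogy can be replaced by a terminating procedure.

The bounds obtained by our proof are not elementary, and the exact complexity remains open. We also leave open the corresponding problem for trees, in which an analogy may replace function symbols by unknown contexts.
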